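# Extreme values and sums as conjugate marginals of one renormalization flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The renormalization group (RG) transformations for maxima and for sums of independent variables have the same form, and their Weibull and symmetric Lévy fixed points are given by the same formula. We show that the two are marginals of a single transformation on density matrices. It arises for independent, identically prepared quantum particles on a line, whose largest position and total momentum are canonically conjugate. We give a Lévy–Khintchine representation of all density matrices that this pair can approach for large particle number, and we find all fixed points. In each fixed point the position has a Weibull law and the momentum a stable law of the same index $\alpha<2$. For particles confined to a half-line, the limit law of the total momentum bounds the distribution function of the maximum from below. If the Lévy density has infinite mass and a finite logarithmic integral, the bound is attained by a unique limit state, and it maps central limit trajectories to extreme value trajectories. For stable laws that are neither Gaussian nor totally skewed, it becomes an uncertainty relation with an explicit best constant. Above that constant there are periodic RG orbits along which both marginals are stationary.

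## I. Introduction

Sums and maxima of independent, identically distributed variables are the subjects of two classical limit theories [1,2]. The limits of rescaled sums are the stable laws, labeled by an index $0<\alpha\le2$ and a skewness $-1\le\beta\le1$. In extreme value statistics (EVS) the limits form a family with one parameter $\gamma$, comprising the Fréchet ($\gamma>0$), Gumbel ($\gamma=0$) and Weibull ($\gamma<0$) laws.

Both theories have an RG formulation [3–6]. Bertin and Györgyi [7] wrote them as continuous flows and pointed out that the same operation is involved. A function is raised to a power and its argument is rescaled. For maxima this function is the integrated distribution, and for sums it is the characteristic function. Accordingly, $e^{-|x|^\alpha}$ is both a Weibull distribution function on $x<0$ and the characteristic function of a symmetric stable law, with $\alpha=-1/\gamma$. In [7] the correspondence is formal, since in one case $x$ is a value of the random variable and in the other it is a Fourier variable. We ask whether there is a system in which the two arguments are the same variable, so that the two flows are parts of one.

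Known links between sums and maxima are of a different kind. Joint limit laws of a sum and a maximum have been studied in [8,9]. There the two scales can be chosen separately, and nothing ties the indices together in general. Homomorphisms from additive to max-convolutions are constructed in [10].

A variable and its Fourier variable do coexist in quantum mechanics. The quantum central limit theorem [11,12] concerns the sum of the positions and the sum of the momenta, and its limits are Gaussian states. The total momentum, however, is also conjugate to the *largest* position. To our knowledge, the limit theory of this pair has not been considered. We develop it here for $N$ particles on a line in a product state $\rho^{\otimes N}$, and obtain four results.

First, we determine all density matrices that can be limits of the state of the pair, even when $\rho$ depends on $N$. Second, we determine the fixed points. Their marginals are Weibull and stable with a common index $\alpha<2$, so the relation $\alpha=-1/\gamma$ is forced. Third, for particles confined to $x\le0$ we find a lower bound on the distribution function of the maximum, given the limit law of the total momentum. Under two conditions on the Lévy density it is sharp, and it extends the correspondence of [7] from fixed points to whole trajectories. Fourth, we evaluate the bound for all stable laws, including the asymmetric ones, and show that its saturation forces convergence of the full quantum state.

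Several ingredients have precedents. For a nonnegative wave function, the characteristic function of the momentum is the Hellinger affinity between translates of the position density. The relation between the exponents, and the threshold $\gamma=-1/2$, are familiar in that form from nonregular estimation of a location parameter [13–15]. The profiles used below are translation cocycles, whose connection with infinite divisibility is classical [16,17]. The inequality behind the third result is Robinson's energy-delay theorem for minimum-phase signals [18], which we prove in the form needed. In the symmetric case, our constant is equivalent to the best constant of the fractional Hardy inequality on a half-line [19].

Section II defines the transformation. Section III finds its limit states and fixed points. Section IV derives the bound, the uncertainty relation and some explicit trajectories, and Sec. V concludes. Each main result is stated in full at the end of its derivation. A compactness criterion is proved in the Appendix.

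## II. Renormalization transformation for the extreme position and the total momentum

We set $\hbar=1$, write $X$ and $P=-i\,d/dx$ for position and momentum, and use $\hat\psi(p)=(2\pi)^{-1/2}\int e^{-ipx}\psi(x)\,dx$. A *state* is a positive operator of unit trace on $L^2(\mathbb R)$. Convergence of states always means convergence in trace norm.

Every positive trace class operator $\rho$ has an *amplitude*. This is a square integrable function $\psi$, with values in a separable Hilbert space $\mathcal H$, such that $\rho(x,y)=\langle\psi(y),\psi(x)\rangle$. One choice is $\psi(x)=\rho^{1/2}(x,\cdot)$. Inner products are linear in the second argument. We write $|\cdot|$ for the norm in $\mathcal H$ and $\|\cdot\|$ for the $L^2$ norm. The position and momentum densities are $|\psi|^2$ and $|\hat\psi|^2$, so neither marginal of a state is degenerate.

The role of the integrated distribution is played by the *integrated kernel*

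$$
K(x,y)=\int_0^\infty\langle\psi(y-v),\psi(x-v)\rangle\,dv=\operatorname{tr}\big[\rho\,\mathbf 1(X\le y)\,e^{i(x-y)P}\big].\tag{2.1}
$$

It is continuous, and it determines the state because $(\partial_x+\partial_y)K=\rho(x,y)$ in the sense of distributions. Convergence of states implies uniform convergence of $K$. It contains both the distribution function $\mu$ of the position and the characteristic function $\Phi$ of the momentum:

$$
K(x,x)=\mu(x),\qquad \lim_{y\to\infty}K(y+q,y)=\Phi(q).\tag{2.2}
$$

Now take $N$ particles in the state $\rho^{\otimes N}$, and put

$$
M_N=\max(X_1,\dots,X_N),\qquad S_N=P_1+\dots+P_N .
$$

Use as coordinates $M=\max_i x_i$ and the differences $r_i=x_i-x_N$, $i<N$. Since $M=x_N+\max(0,r_1,\dots,r_{N-1})$, this change preserves Lebesgue measure. A common translation of the particles shifts $M$ and leaves the $r_i$ unchanged, so $S_N=-i\,\partial/\partial M$.

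Tracing out the $r_i$ therefore gives a state on $L^2(\mathbb R)$ with position $M_N$ and momentum $S_N$. We call it the *collective state*. Because

$$
\mathbf 1(M_N\le y)\,e^{iqS_N}=\bigotimes_{i=1}^N\mathbf 1(X_i\le y)\,e^{iqP_i},
$$

its integrated kernel is $K^N$.

The rescalings that preserve the commutator are $X\to(X-b)/a$, $P\to aP-d$, with $a>0$. We thus define the renormalized state $\hat R_N\rho$ by

$$
[\hat R_NK](x,y)=e^{-id_N(x-y)}\,K^N(a_Nx+b_N,\,a_Ny+b_N).\tag{2.3}
$$

By (2.2), its marginals are $\mu^N(a_Nx+b_N)$ and $e^{-id_Nq}\Phi^N(a_Nq)$. These are the two transformations of [7], now with a common scale factor, and with a centering $d_N$ that allows for asymmetric momenta. A state is a *fixed point* if, for every $N$, it is invariant under (2.3) with suitable parameters.

We shall use the following criterion, proved in the Appendix. *A family of positive operators with bounded trace, whose position and momentum distributions are tight, is relatively compact in trace norm.* In particular, states with tight marginals converge as soon as their integrated kernels converge pointwise.

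## III. Renormalization flow

### A. Edge profiles and their spectra

For large $N$ one sees the edge of a cloud with infinitely many particles, whose amplitude is not normalizable. Let $\Pi_x=\mathbf 1(X>x)$ and $D_q\Psi=\Psi(\cdot+q)-\Psi$. We call a measurable function $\Psi:\mathbb R\to\mathcal H$ a *profile* if $\Pi_x\Psi$ and $D_q\Psi$ are square integrable for all $x$ and $q$. With it we associate the continuous kernel

$$
T_\Psi(x,y)=\int_0^\infty\langle\Psi(y+v),\Psi(x+v)\rangle\,dv,\qquad T_\Psi(x,x)=\|\Pi_x\Psi\|^2 .\tag{3.1}
$$

The triangle inequality gives

$$
\|\Pi_x\Psi\|\le\|\Pi_0\Psi\|+\|D_x\Psi\|.\tag{3.2}
$$

Since $D_qD_1=D_1D_q$, there is a function $\hat\Psi$, defined almost everywhere, such that

$$
\widehat{D_q\Psi}(p)=(e^{iqp}-1)\hat\Psi(p)\quad\text{for every }q .
$$

We call $\nu_\Psi(dp)=|\hat\Psi(p)|^2dp$ the *spectrum* of the profile. Its total mass equals $\|\Psi\|^2$, finite or not. Indeed, if $\Psi\in L^2$ this is Plancherel's identity. If $\hat\Psi\in L^2$, then $\Psi$ differs from the inverse transform of $\hat\Psi$ by a constant, which vanishes because $\Pi_0\Psi\in L^2$.

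Let $e^{-\eta}$ be an infinitely divisible characteristic function, with exponent

$$
\eta(q)=-ip_0q+\tfrac12Vq^2+\int\big(1-e^{iqp}+iqp\,\mathbf 1_{|p|<1}\big)\,\nu(dp).\tag{3.3}
$$

We claim that $\nu_\Psi\le\nu$ is equivalent to

$$
\Big\|\sum_j\xi_j\Psi(\cdot+q_j)\Big\|^2\le-\sum_{j,k}\xi_j\bar\xi_k\,\eta(q_j-q_k)\quad\text{whenever }\sum_j\xi_j=0,\tag{3.4}
$$

the sums being finite. With $g(p)=\sum_j\xi_je^{iq_jp}$, the left side is $\int|g|^2d\nu_\Psi$ and the right side is $\int|g|^2d\nu+V|g'(0)|^2$. Hence $\nu_\Psi\le\nu$ implies (3.4).

Conversely, (3.4) gives $\int(1-\cos qp)\,d\nu_\Psi\le\operatorname{Re}\eta(q)$. Integration over $0<q<1$ shows that $\nu_\Psi$ is a Lévy measure. Let $\eta_\Psi$ be its exponent, with $p_0=V=0$. Then (3.4) says that $\eta-\eta_\Psi$ is conditionally negative definite, so this difference also has the form (3.3) [20]. Uniqueness of the Lévy measure yields $\nu_\Psi\le\nu$.

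### B. Limits of large systems

Let $N$ run through any sequence of integers tending to infinity, and let $\rho_N$ be arbitrary one-particle states, with associated functions $K_N,\mu_N,\Phi_N$. The normalization in (2.3) can be absorbed into $\rho_N$. Assume that the total momentum converges in law and that the maximum does not escape to the right:

$$
\Phi_N^N\to\Phi,\qquad \lim_{x\to\infty}\liminf_N\mu_N^N(x)=1,\tag{3.5}
$$

where $\Phi$ is a characteristic function. By the classical theory, $\Phi=e^{-\eta}$ is infinitely divisible and $N(1-\Phi_N)\to\eta$ locally uniformly [1, Sec. XVII.1].

Let $\Psi_N$ be an amplitude of $N\rho_N$. Then

$$
\|\Pi_x\Psi_N\|^2=N(1-\mu_N(x))\le-\ln\mu_N^N(x),\qquad \|D_q\Psi_N\|^2=2N(1-\operatorname{Re}\Phi_N(q)).\tag{3.6}
$$

The first quantity is bounded in $N$ for some $x$. The second is bounded for $|q|\le1$, and $\|D_q\Psi_N\|$ is subadditive in $q$. A translate of (3.2) therefore gives $\|\Pi_x\Psi_N\|\le C(1+|x|)$ for all $x$ and $N$.

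Take $w(x)=1/(1+e^{-x})$, and let $B_N$ be the operator with amplitude $w\Psi_N$. The last bound shows that the traces of the $B_N$ are bounded and that their position distributions are tight on the left. Tightness on the right follows from (3.5) and (3.6). Since $0<w<1$ and $|w'|\le w$,

$$
\|D_q(w\Psi_N)\|\le\|D_q\Psi_N\|+(e^{|q|}-1)\|w\Psi_N\|.
$$

By (3.6), this tends to zero with $q$, uniformly in $N$. The momentum distributions are thus tight as well.

Along a subsequence, then, $B_N\to B$ in trace norm. The Powers–Størmer inequality [21],

$$
\|B_N^{1/2}-B^{1/2}\|_{\rm HS}^2\le\|B_N-B\|_1,
$$

shows that the square roots converge in Hilbert–Schmidt norm. Choose the amplitudes $\Psi_N(x)=w(x)^{-1}B_N^{1/2}(x,\cdot)$, and define $\Psi$ from $B$ in the same way. Then $\Pi_x\Psi_N\to\Pi_x\Psi$ in $L^2$ for every $x$.

If $\sum_j\xi_j=0$, we have

$$
\Big\|\sum_j\xi_j\Psi_N(\cdot+q_j)\Big\|^2=-\sum_{j,k}\xi_j\bar\xi_k\,N\big(1-\Phi_N(q_j-q_k)\big).
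$$

Restrict the norm on the left to a half-line, pass to the limit, and let the half-line grow. This gives (3.4), so $\Psi$ is a profile with $\nu_\Psi\le\nu$.

Finally, (2.1) and (3.1) give $K_N(x,y)=\Phi_N(x-y)-T_{\Psi_N}(x,y)/N$. We conclude that, under (3.5), every subsequence has a further subsequence along which

$$
K_N^N(x,y)\to\exp\big[-\eta(x-y)-T_\Psi(x,y)\big],\qquad \nu_\Psi\le\nu .\tag{3.7}
$$

### C. The general limit state

We now show that the right side of (3.7), which we denote by $K$, belongs to a state whenever $\nu_\Psi\le\nu$ and $\|\Psi\|=\infty$. For $\sum_j\xi_j=0$, inequality (3.4) gives

$$
\sum_{j,k}\xi_j\bar\xi_kT_\Psi(x_j,x_k)=\int_0^\infty\Big|\sum_j\xi_j\Psi(x_j+v)\Big|^2dv\le-\sum_{j,k}\xi_j\bar\xi_k\,\eta(x_j-x_k).
$$

The Hermitian kernel $\eta(x-y)+T_\Psi(x,y)$ is thus conditionally negative definite. By Schoenberg's theorem [20], $K$ is positive definite. Hence $K(x,y)=\langle k(y),k(x)\rangle$ for a continuous function $k$ with values in a Hilbert space.

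The amplitude $\Psi(x)\otimes k(x)$ defines a positive operator

$$
\sigma(x,y)=\langle\Psi(y),\Psi(x)\rangle\,K(x,y).\tag{3.8}
$$

Its trace is $\int|\Psi(x)|^2\exp(-\|\Pi_x\Psi\|^2)\,dx=1$. The function $v\mapsto K(x-v,y-v)$ is locally absolutely continuous, with derivative $-\sigma(x-v,y-v)$. It vanishes as $v\to\infty$, because $|K(x,y)|^2\le K(x,x)K(y,y)$. So $K$ is the integrated kernel of $\sigma$.

The same argument applies to $t\eta$ and $\sqrt t\,\Psi$ for any $t>0$. It proves the implication (iii)$\Rightarrow$(ii) below. The implication (ii)$\Rightarrow$(i) follows by taking $K_N=K^{1/N}$. The implication (i)$\Rightarrow$(iii) is (3.7), where $\|\Psi\|=\infty$ because $K(x,x)\to0$ as $x\to-\infty$.

**Result 1.** *For a state $\sigma$ with integrated kernel $K$, the following are equivalent.*

*(i) It is the limit of the collective states of $\rho_N^{\otimes N}$, for some states $\rho_N$ and along some sequence $N\to\infty$.*

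*(ii) The kernel $K$ has no zeros, and $K^t$ is the integrated kernel of a state for every $t>0$. Powers are defined by the continuous logarithm that is real on the diagonal.*

*(iii) One has $K(x,y)=\exp[-\eta(x-y)-T_\Psi(x,y)]$, where $\eta$ has the form (3.3) and $\Psi$ is a profile with $\|\Psi\|=\infty$ and $\nu_\Psi\le\nu$.*

On these states the RG is a flow, defined for all real $s=\ln N$:

$$
\Psi(x)\to\sqrt{e^sa}\,\Psi(ax+b),\qquad \eta(q)\to e^s\eta(aq)+idq,\tag{3.9}
$$

where $a,b,d$ are functions of $s$.

### D. Restrictions on the marginals

Suppose that $M_N$ and $S_N$ both converge in law in the states $\rho_N^{\otimes N}$. By compactness, their limit laws are the marginals of a state from Result 1.

Since $\nu_\Psi$ is a Lévy measure, $\|D_x\Psi\|^2=2\int(1-\cos xp)\,d\nu_\Psi=o(x^2)$. By (3.2), the limit distribution of the maximum is positive everywhere and satisfies

$$
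-\ln\mu(x)=o(x^2),\qquad x\to-\infty .\tag{3.10}
$$

This excludes the Gumbel law, the Fréchet laws, and the Weibull laws $e^{-|x|^\alpha}$ with $\alpha\ge2$.

For the momentum, let $\lambda(p)$ be the density of the absolutely continuous part of $\nu$. We call it the *Lévy density*. Result 1 requires $\int\lambda=\infty$, which excludes the Gaussian law.

There is no other condition on the infinitely divisible law of the momentum. Indeed, if $\int\lambda=\infty$, write $\lambda=\sum_{k\ge0}|\hat\phi_k|^2$ with $\phi_k\in L^2$. Translate each $\phi_k$ to the left until $\|\Pi_{-k}\phi_k\|\le2^{-k}$. Then $\Psi=(\phi_0,\phi_1,\dots)$ is a profile with spectrum $\lambda(p)\,dp$.

### E. Fixed points

#### 1. The common index

Suppose that $\hat R_N\rho\to\sigma$ for a fixed parent $\rho$, as $N\to\infty$ through all integers. For fixed $n$, the kernels $\hat R_{nN}K$ and $(\hat R_NK)^n$ differ by a rescaling with some parameters $a,b,d$. Both converge uniformly to integrated kernels of states. The convergence of types theorem [1], applied to each marginal, shows that the parameters converge, with a positive limit for $a$. Hence $\sigma$ is a fixed point.

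The position law of $\sigma$ is then max-stable, so its scale factor is $a_n=n^\gamma$. Its momentum law is stable, so the same factor equals $n^{-1/\alpha}$. Therefore

$$
\gamma=-1/\alpha .
$$

After a shift and a dilation we have $\mu(x)=e^{-|x|^\alpha}$ for $x\le0$, and $b_n=0$. By (3.10), $\alpha<2$. The Lévy density of the momentum is $c_\pm|p|^{-1-\alpha}$ for $\pm p>0$, with some constants $c_\pm\ge0$.

#### 2. Edge waves

For real $\tau$, put $\omega=\frac{1+\alpha}{2}-i\tau$ and

$$
u_\tau(x)=\sqrt\alpha\,|x|^{\omega-1}\,\mathbf 1_{x<0},\qquad \hat u_\tau(z)=\sqrt{\frac{\alpha}{2\pi}}\;\Gamma(\omega)\,(-iz)^{-\omega}\quad(\operatorname{Im}z>0).\tag{3.11}
$$

For $0<\alpha<2$ this is a profile, with $\|\Pi_xu_\tau\|^2=|x|^\alpha$ for $x\le0$. Its spectrum has density $\kappa_\pm(\tau)|p|^{-1-\alpha}$ for $\pm p>0$, where

$$
\kappa_\pm(\tau)=\frac{\alpha}{2\pi}\Big|\Gamma\Big(\frac{1+\alpha}{2}+i\tau\Big)\Big|^2e^{\pm\pi\tau}.\tag{3.12}
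$$

Represent the fixed point $\sigma$ as in Result 1, and divide its fixed point equation by that of $\Phi$. Since $T_\Psi$ is continuous and $T_\Psi(0,0)=0$, we may take logarithms and obtain

$$
nT_\Psi(n^{-1/\alpha}x,n^{-1/\alpha}y)=T_\Psi(x,y)\quad\text{for all }n.
$$

By continuity, $T_\Psi$ is homogeneous of degree $\alpha$. Hence

$$
\varrho(x,y)=\langle\Psi(y),\Psi(x)\rangle=-(\partial_x+\partial_y)T_\Psi(x,y)
$$

is homogeneous of degree $\alpha-1$.

Also $|\Psi(x)|^2=\alpha|x|^{\alpha-1}\mathbf 1_{x<0}$. On $x,y<0$, the ratio $\varrho(x,y)/[\alpha(xy)^{(\alpha-1)/2}]$ is therefore almost everywhere a bounded function of $\ln(x/y)$, of positive type. By Bochner's theorem there is a finite positive measure $m$ such that $\varrho$ agrees almost everywhere with

$$
\varrho_m(x,y)=\int u_\tau(x)\overline{u_\tau(y)}\,m(d\tau).\tag{3.13}
$$

It follows that $T_\Psi(x,y)=\int_0^\infty\varrho_m(x+v,y+v)\,dv$. This holds everywhere, since both sides are continuous. Setting $x=y$ gives $m(\mathbb R)=1$.

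The left side of (3.4) depends only on $T_\Psi$, because it equals $\lim_{L\to\infty}\sum_{j,k}\xi_j\bar\xi_kT_\Psi(q_j-L,q_k-L)$. We may thus replace $\Psi(x)$ by the vector $\tau\mapsto u_\tau(x)$ in $L^2(m)$. The condition $\nu_\Psi\le\nu$ then reads

$$
c_+\ge\int\kappa_+\,dm,\qquad c_-\ge\int\kappa_-\,dm .\tag{3.14}
$$

Conversely, under (3.14) this vector function is a profile with $\nu_\Psi\le\nu$. Result 1 provides a state, which is a fixed point by homogeneity and hence its own limit.

**Result 2.** *The states that arise as limits of $\hat R_N\rho$, for a fixed parent and $N\to\infty$ through all integers, are exactly the fixed points. Up to a shift and a dilation, they are*

$$
\sigma(x,y)=\varrho_m(x,y)\,\Phi(x-y)\,\exp\Big[-\int_0^\infty\varrho_m(x+v,y+v)\,dv\Big].\tag{3.15}
$$

*Here $0<\alpha<2$, $m$ is a probability measure on $\mathbb R$, and $\Phi$ is any $\alpha$-stable characteristic function whose Lévy density obeys (3.14). The position has the Weibull law $e^{-|x|^\alpha}$, $x\le0$, and the momentum has characteristic function $\Phi$.*

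#### 3. The pure fixed point

For $\alpha=1$, $m=\delta_0$ and $\Phi(q)=e^{-|q|/2}$, formula (3.15) gives the pure state $\psi(x)=e^{x/2}\mathbf 1_{x<0}$. This is the familiar pairing of an exponential law with a Lorentzian line.

Up to rescaling, no other fixed point is pure. If $\sigma(x,y)=\psi(x)\overline{\psi(y)}$, both positive definite factors in (3.8) must saturate the Cauchy–Schwarz inequality for $x,y<0$. By (3.15), $\psi$ can be taken continuous and without zeros on $x<0$. Saturation for $K$ in (2.1) says that $\psi(x-v)/\psi(x)$ does not depend on $x$. So $\psi$ is an exponential.

## IV. RG trajectories of minimal uncertainty

We now confine the particles to $x\le0$ and ask how close to the wall the maximum can lie, given the limit law of the total momentum.

### A. The profile associated with a Lévy density

We use three facts about the Hardy space $H^2$ of the upper half-plane [22]. First, the Fourier transform maps $L^2(-\infty,0)$ onto $H^2$. Second, for nonzero $f\in H^2$, the function $\ln|f(p)|/(1+p^2)$ is integrable, and $\ln|f(z)|$ is at most the Poisson integral of its boundary values. An analytic function for which equality holds is called *outer*. Third, every nonnegative $L^2$ function with a finite logarithmic integral is the boundary modulus of an outer function in $H^2$, unique up to a constant phase.

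Suppose that the Lévy density satisfies

$$
\int\frac{\ln\lambda(p)}{1+p^2}\,dp>-\infty .\tag{4.1}
$$

Choose $\phi\in L^2(-\infty,0)$ with $\hat\phi$ outer and $|\hat\phi(p)|^2=\lambda(p)\,p^2/(1+p^2)$. Define

$$
u(x)=\phi(x)+\int_x^\infty\phi(y)\,dy .
$$

This is a scalar profile supported in $x\le0$. Its transform $\hat u(z)=\hat\phi(z)(z+i)/z$ is outer, and $|\hat u(p)|^2=\lambda(p)$. If (4.1) fails, we put $u=0$. In both cases we set

$$
\mu_\lambda(x)=\exp\big(-\|\Pi_xu\|^2\big).\tag{4.2}
$$

### B. The bound and its saturation

Let $\Psi$ be a nonzero profile supported in $x\le0$, with $\nu_\Psi\le\nu$. Then $|\hat\Psi|^2\le\lambda$ almost everywhere. By (3.2), the Fourier integral $\hat\Psi(z)$ converges for $\operatorname{Im}z>0$. For $q>0$, the function $D_q\Psi$ is nonzero and supported in $x\le0$, so the components of $(e^{iqz}-1)\hat\Psi(z)$ lie in $H^2$. In particular, (4.1) must hold.

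The factor $1-e^{iqz}$ has positive real part and is therefore outer. Applying the Poisson inequality to the component along any unit vector of $\mathcal H$, we find

$$
\hat\Psi(z)=I(z)\,\hat u(z),\qquad I\text{ analytic},\quad |I(z)|\le1 .
$$

The operator $I(P)$ is a contraction, and it preserves the property of being supported in a given left half-line. Thus $\Pi_xI(P)=\Pi_xI(P)\Pi_x$.

Apply this to $D_q\Psi=I(P)D_qu$ with $q>|x|$. For such $q$ we have $\Pi_xD_q\Psi=-\Pi_x\Psi$, and likewise for $u$. This gives $\Pi_x\Psi=\Pi_xI(P)\Pi_xu$, and so

$$
\|\Pi_x\Psi\|\le\|\Pi_xu\| .\tag{4.3}
$$

This is the energy-delay inequality [18]. It holds trivially for $\Psi=0$.

Suppose that equality holds for every $x$. Integrating the squares against $2e^{2x}dx$ gives $\|e^x\Psi\|=\|e^xu\|$. By Plancherel's identity,

$$
\int\big(1-|I(p+i)|^2\big)\,|\hat u(p+i)|^2\,dp=0 .
$$

Hence $|I(i)|=1$. The maximum principle for $\langle I(i),I(z)\rangle$ shows that $I$ is a constant unit vector, so $T_\Psi=T_u$.

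We now return to Sec. III B. For states supported in $x\le0$, the second condition in (3.5) is automatic, and every limiting profile is supported in $x\le0$. Inequality (4.3) then bounds every subsequential limit in (3.7). If the bound is saturated, all these limits coincide, and the compactness criterion gives convergence of the states. Result 1, with $\Psi=u$, shows that saturation occurs when $\|u\|=\infty$.

**Result 3.** *Let $\rho_N$ be any states supported in $x\le0$. Suppose that, in $\rho_N^{\otimes N}$, the total momentum converges in law, with limiting exponent $\eta$ and Lévy density $\lambda$. Then*

$$
\liminf_{N\to\infty}\operatorname{Prob}(M_N\le x)\ge\mu_\lambda(x)\quad\text{for all }x.\tag{4.4}
$$

*If (4.1) fails, this says that $M_N\to-\infty$ in probability. If (4.1) holds and $\int\lambda=\infty$, then $\mu_\lambda$ is a distribution function, and it is the limit law of $M_N$ for a suitable choice of $\rho_N$. For every such choice, the collective states converge to the state with integrated kernel $\exp[-\eta(x-y)-T_u(x,y)]$.*

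Dilations and constant factors preserve outer functions. It follows from (3.9) that replacing $\Phi(q)$ by $\Phi^{e^s}(aq)$ replaces $\mu_\lambda(x)$ by $\mu_\lambda^{e^s}(ax)$. On the infinitely divisible laws with (4.1) and $\int\lambda=\infty$, the map $\Phi\mapsto\mu_\lambda$ therefore carries the central limit flow into the extreme value flow.

### C. Uncertainty relation at the stable laws

Take a stable law standardized by $|\Phi(q)|=e^{-|q|^\alpha}$, with $\alpha<2$ and $|\beta|<1$. Then

$$
c_++c_-=\frac2\pi\,\Gamma(1+\alpha)\sin\frac{\pi\alpha}2,\qquad \beta=\frac{c_+-c_-}{c_++c_-}.
$$

Comparison with (3.12) shows that $c_\pm=\kappa_\pm(\tau)/U$, where

$$
U(\alpha,\beta)=\frac{\big|\Gamma\big(\frac{1+\alpha}2+i\tau\big)\big|^2\cosh\pi\tau}{2\,\Gamma(\alpha)\sin(\pi\alpha/2)},\qquad \tanh\pi\tau=\beta .\tag{4.5}
$$

The function $\hat u_\tau$ is outer, since $\ln|z|$ and $\arg z$ are the Poisson integrals of their boundary values. Hence $u=U^{-1/2}u_\tau$ up to a phase, and

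$$
\mu_\lambda(x)=e^{-|x|^\alpha/U}=|\Phi(x)|^{1/U},\qquad x\le0 .\tag{4.6}
$$

The coincidence of formulas noted in [7] is thus the equality case of (4.4).

For example, $U(1,\beta)=\operatorname{artanh}(\beta)/(2\beta)$, which equals $1/2$ at $\beta=0$. For the Gaussian law and for totally skewed laws, (4.1) fails, and we set $U=\infty$.

Now let $\rho$ be a fixed parent for which $M_N$ and $S_N$ have nondegenerate limit laws, each with its own normalization. Let $a_N$ be the scale of $M_N$, and choose $a_N'$ so that $|\Phi^N(a'_Nq)|\to e^{-|q|^\alpha}$, where $\Phi$ now refers to the parent. Then $a_N/a_N'$ is the product of the widths of $M_N$ and $S_N$.

If $\gamma<0$, the position has a finite upper endpoint $x^*$, and we can choose $a_N$ so that $\mu^N(x^*+a_Nx)\to\exp(-|x|^{-1/\gamma})$ for $x\le0$ [2]. Apply Result 3 to the parent shifted by $x^*$, rescaled by $a'_N$ and centered in momentum. It gives

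$$
\liminf_N\mu^N(x^*-a_N')\ge e^{-1/U}.
$$

If $a_N'\ge ra_N$ along a subsequence, for some $r>0$, it follows that $r^{-1/\gamma}\le1/U$. Thus $\liminf a_N/a_N'\ge U^{-\gamma}>0$. On the other hand, doubling $N$ multiplies $a_N/a_N'$ asymptotically by $2^{\gamma+1/\alpha}$. So $\gamma\ge-1/\alpha$, which is also trivially true for $\gamma\ge0$.

Suppose that $\gamma=-1/\alpha$ and $(a_N/a_N')^\alpha\to U<\infty$. Then the maximum, rescaled by $a_N'$, converges to (4.6), and Result 3 gives convergence of the state. Finally, for any finite $c\ge U$, the fixed point with $m=\delta_\tau$ and $c_\pm=(c/U)\kappa_\pm(\tau)$ has $(a_N/a_N')^\alpha=c$.

**Result 4.** *For a fixed parent state, suppose that $M_N$ is attracted to an extreme value law of parameter $\gamma$, and $S_N$ to a stable law of index $\alpha$ and skewness $\beta$. Then $\gamma\ge-1/\alpha$. If $\gamma=-1/\alpha$, then with the above normalizations*

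$$
\liminf_{N\to\infty}\,(a_N/a_N')^\alpha\ge U(\alpha,\beta).\tag{4.7}
$$

*For $\alpha<2$ and $|\beta|<1$, every finite $c\ge U$ occurs as the limit. If the limit equals $U$, then $\hat R_N\rho$, with scale $a_N$ and suitable centerings, converges to the fixed point with $m=\delta_\tau$ and equality in (3.14).*

### D. Excursions and cycles

#### 1. An excursion seen in both marginals

Trajectories that leave the Gumbel fixed point and return to it were found in [4,7]. Result 3 produces such excursions for sums and maxima together.

Take $u(x)=(1+\epsilon e^x)\mathbf 1_{x<0}$ with $\epsilon>-1$, $\epsilon\ne0$. With $\zeta=-iz$, its transform is proportional to $[1+(1+\epsilon)\zeta]/[\zeta(1+\zeta)]$, which is outer. The corresponding pair is

$$
\eta(q)=\tfrac12|q|+\tfrac12\epsilon(2+\epsilon)\big(1-e^{-|q|}\big),
$$

$$
-\ln\mu_\lambda(x)=|x|+2\epsilon(1-e^x)+\tfrac12\epsilon^2\big(1-e^{2x}\big),\qquad x\le0 .
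$$

Both functions are asymptotically linear for small and for large arguments. The momentum therefore leaves the Cauchy law and returns to it, while the position does the same with the exponential law. The bound (4.4) is saturated all along the path.

#### 2. Motion hidden from both marginals

The last assertion of Result 4 has no counterpart for any $c>U$. Take the stable exponent with $c_\pm=(c/U)\kappa_\pm(\tau)$, and the profile

$$
\Psi(x)=u_\tau(x)\,e^{i\epsilon\theta(\ln|x|)},\tag{4.8}
$$

where $\theta$ is real, smooth, and either periodic or compactly supported.

Fourier expansion of $e^{i\epsilon\theta}-1$ gives $\Psi=u_\tau+\int u_{\tau+\xi}\,\chi_\epsilon(d\xi)$, with a complex measure satisfying $\int(1+|\xi|)\,|\chi_\epsilon|(d\xi)=O(\epsilon)$. By Stirling's formula, $\kappa_\pm(\tau+\xi)\le C(1+|\xi|)^\alpha$. The integral thus converges in $L^2$ after applying $D_q$, and

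$$
|\hat\Psi(p)|^2\le\big(\kappa_\pm(\tau)+O(\epsilon)\big)|p|^{-1-\alpha},\qquad \pm p>0,
$$

uniformly in $p$. For small $\epsilon\neq0$ we have $\nu_\Psi\le\nu$, and Result 1 provides a state.

Apply the flow (3.9) with $a=e^{-s/\alpha}$, $b=0$, and the centering that leaves $\eta$ invariant. Both marginals are stationary. Up to a constant phase, the only change in the profile is the translation

$$
\theta(\ln|x|)\to\theta(\ln|x|-s/\alpha).
$$

For compactly supported $\theta$, dominated convergence in (3.1) shows that the trajectory tends to the same fixed point as $s\to\pm\infty$.

For $\theta=\sin$, the trajectory is a cycle of minimal period $2\pi\alpha$, because the state determines a scalar profile up to a constant phase. The numbers $\ln N$ are dense modulo this period, so $\hat R_N\rho$ does not converge. By convergence of types, it converges under no other normalization either.

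In summary, for a finite limiting width product, convergence of the two marginals guarantees convergence of the state exactly when that product is minimal.

## V. Conclusion and outlook

The RG transformations for maxima and for sums are two restrictions of one operation, which raises the integrated kernel of a density matrix to a power. The commutator of the extreme position and the total momentum requires a common scale factor, and this gives $\alpha=-1/\gamma$ at the fixed points. Positivity of the density matrix adds one condition, namely that the Lévy measure of the momentum dominates the spectrum of the edge profile. The list of limit states and the sharp bound at a wall both follow from it.

We have not studied rates of convergence. It would be natural to ask which pairs of the eigenfunctions found in [7] can occur together as finite size corrections of one state. The collective state is also defined for interacting particles and for fermions. Its kernel is then no longer a power, and its limits remain to be found.

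## Appendix: Compactness of families of states

This criterion is standard, and we include the short proof. Let $A=\mathbf 1(|X|\le L)$ and $B=\mathbf 1(|P|\le L)$. The operator $C=BA$ is a Hilbert–Schmidt contraction. For a positive trace class operator $\rho$,

$$
\|(1-C)\rho^{1/2}\|_{\rm HS}\le[\operatorname{tr}\rho(1-B)]^{1/2}+[\operatorname{tr}\rho(1-A)]^{1/2}=:\delta .
$$

Writing $\rho-C\rho C^*=(1-C)\rho+C\rho(1-C)^*$, we get

$$
\|\rho-C\rho C^*\|_1\le2\delta\,(\operatorname{tr}\rho)^{1/2}.
$$

For a family with bounded trace and tight marginals, this is uniformly small when $L$ is large. Next, approximate $C$ in operator norm by an operator $C'$ of finite rank. The operators $C'\rho C'^*$ form a bounded set in a finite-dimensional space, and they approximate the family uniformly in trace norm. The family is therefore totally bounded, and so relatively compact.
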